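# Randomized Affine Maximizer Auctions on a Correlation Graph: A Fractional Chromatic Law for Additive Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine maximizer auctions (AMAs) with lotteries are a standard search space in automated mechanism design, and correlation-aware payments were recently proposed to strengthen them when bidders are correlated. We determine how the worst-case revenue of both families depends on the pattern of correlation. Suppose that bidders are additive with bounded values, and that their valuations form a Markov random field on a graph with fractional chromatic number $\chi$. We prove that AMAs of unrestricted menu size approximate the optimal dominant-strategy revenue within a factor of $(\sqrt\chi+\sqrt3)^2$. This holds for any number of bidders and items, any strength of correlation, and any dependence among one bidder's item values. The factor is below $7.5$ for independent bidders and below $10$ on trees and grids. On every graph, no factor below $\chi$ is possible, even with correlation-aware payments. We also show that approximating the best AMA revenue within any constant is NP-hard for explicitly listed single-item priors, and that the worst-case factor for $n$ subadditive bidders is $\Theta(\chi+\log n)$.

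## 1 Introduction

Automated mechanism design often searches over affine maximizer auctions (AMAs), because every choice of parameters yields a feasible mechanism satisfying dominant-strategy incentive compatibility (DSIC) and individual rationality (IR). Recent methods learn a menu of lotteries together with the weights and boosts (Curry et al., 2023; Duan et al., 2023). The cost of this restriction is poorly understood, and Curry et al. leave open when the family contains an optimal auction.

Sun et al. (2026) identify correlation between bidders as a source of loss. They add a payment that depends only on the other bids, obtaining the correlation-aware AMA (CA-AMA), and prove an unbounded gap for deterministic AMAs. They give no quantitative gap for randomized AMAs and no approximation guarantee for either family. This leaves a basic question: *which correlations make affine maximizers lose revenue, and how much?*

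**Example 1.1.** There are $n$ additive bidders and $m$ items. The value vectors $v_1,\dots,v_n\in[0,1]^m$ form a Markov chain with arbitrary transitions. Adjacent bidders may be perfectly correlated, positively or negatively.

We prove that on every such prior some AMA earns a tenth of the optimal revenue. The reason is that a path is two-colorable. In general, let the prior be Markov with respect to a graph $G$ on the bidders, and let $\chi$ be the fractional chromatic number of $G$. For **every** $G$, we obtain the following bounds on the worst-case ratio of optimal revenue to AMA revenue, over bounded priors and any number of items.

| Valuations | Lower bound | Upper bound |
|---|---|---|
| **Additive (main result)** | $\chi$ | $(\sqrt\chi+\sqrt3)^2$ |
| XOS | $\Omega(\chi+\sqrt{\log n})$ | $O(\chi+\sqrt{\chi\log n})$ |
| Subadditive, or all monotone | $\Omega(\chi+\log n)$ | $O(\chi+\log n)$ |

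The lower bounds also hold for CA-AMA, including the version in which bidders may opt out. The upper bounds place no limit on menu size or weights. Unbounded menus are necessary even for one bidder and two items (Hart and Nisan, 2019).

Both sides of the main result come from the ordering of the weights. An AMA can learn a heavily weighted bidder's valuation at negligible cost and use it to price lighter bidders. It cannot price a bidder using fine information held by a lighter one. The bidders who are lighter than all their neighbors form an independent set.

The closest earlier results concern other mechanisms. Adamczyk et al. (2015) question some buyers and post prices to the rest, obtaining an $O(d)$ approximation for single-parameter buyers on a Markov random field of degree $d$. Yao (2015) obtains a constant approximation for correlated additive bidders when the items are independent. Appendix A gives further comparisons and credits the techniques we borrow.

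Section 2 sets up the model. Section 3 states the main bounds and settles the conjecture of Sun et al. that CA-AMA equals AMA under independent values, for deterministic or unrestricted menus. Section 4 treats computation, and Section 5 treats non-additive bidders. All proofs are in the appendices.

## 2 Preliminary

There are $n\ge2$ bidders and $m$ items. A valuation is a monotone function $v_i:2^{[m]}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. It is *additive* if $v_i(S)=\sum_{j\in S}v_{ij}$, *XOS* if it is a maximum of additive valuations, and *subadditive* if $v_i(S\cup T)\le v_i(S)+v_i(T)$. We write $\|v\|=\max_S|v(S)|$.

An allocation $A$ is a lottery over tuples of disjoint bundles, and $v_i(A)$ is the expected value of bidder $i$'s bundle. A prior $\mathcal F$ is a Borel distribution of $V=(v_1,\dots,v_n)$ with bounded support. All rules are measurable. For $I\subseteq[n]$, we write $V_I$ and $V_{-I}$ for the valuations inside and outside $I$.

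### 2.1 Revenue-Maximizing Auction Design

A mechanism has an allocation rule $g$ and payments $p_i\ge0$. Utility is expected value minus payment. The mechanism is DSIC if truthful bidding is optimal against all other bids. It is IR if truthful utilities are nonnegative on the support of $\mathcal F$. Let $\mathrm{REV}$ be the supremum of expected revenue over DSIC and IR mechanisms.

### 2.2 Affine Maximizer Auctions

An AMA has a finite menu of allocations $A_k$, boosts $\lambda_k\in\mathbb R$, and weights $w_i>0$. Put
$$\mathrm{asw}(k;V)=\sum_iw_iv_i(A_k)+\lambda_k,\qquad \Phi(V)=\max_k\mathrm{asw}(k;V).$$
The AMA selects a maximizer $k^*$. Payments and utilities are
$$p_i(V)=\frac{\Phi(0,V_{-i})-\mathrm{asw}(k^*;(0,V_{-i}))}{w_i},\qquad u_i(V)=\frac{\Phi(V)-\Phi(0,V_{-i})}{w_i}.\tag{1}$$
Both are nonnegative, and the mechanism is DSIC. We allow repeated allocations, since keeping only the copy with the largest boost changes nothing.

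A CA-AMA charges an extra fee $p_i^{\rm Cor}(V_{-i})$, subject to IR. In the *opt-out* version the fee is unconstrained, and a bidder whose utility would be negative receives and pays nothing. Negative fees only lose revenue, so we exclude them. Taking suprema over all finite menus, parameters and tie-breaking rules gives
$$\mathrm{REV}^{\rm AMA}\le\mathrm{REV}^{\rm CA}\le\mathrm{REV}^{\rm OUT}\le\mathrm{REV}.$$

### 2.3 Correlation Graphs

**Definition 2.1.** A prior is *$G$-Markov* if $V_X$ and $V_Y$ are conditionally independent given $V_Z$ whenever $Z$ separates $X$ from $Y$ in $G$.

If $I$ is an independent set of $G$, its members are then mutually independent given $V_{-I}$. A finite prior whose mass function is a product of vertex and edge factors is $G$-Markov (Lauritzen, 1996, Proposition 3.8). Priors with independent bidders are $G$-Markov for every $G$.

**Definition 2.2.** The *fractional chromatic number* $\chi$ is the minimum of $\sum_Iy_I$ over weights $y_I\ge0$ on independent sets such that $\sum_{I\ni i}y_I=1$ for every $i$.

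We fix an optimal $y$. By linear programming duality, there are $a_i\in[0,1]$ with
$$\sum_ia_i=\chi,\qquad \sum_{i\in I}a_i\le1\quad\text{for every independent set }I.\tag{2}$$

## 3 Affine Maximizer Auctions on a Correlation Graph

We first construct priors on which AMA and CA-AMA lose a factor of $\chi$. We then show that additive bidders never cause a much larger loss.

### 3.1 AMA and CA-AMA Can Lose a Factor of $\chi$

The obstruction is that a bidder can imitate a small change in the bids of lighter rivals.

**Lemma 3.1.** *Fix an AMA and a bidder $i$. Let $V,V'$ agree on every bidder $j$ with $w_j>w_i$, and let $\Delta=\sum_{j\ne i}\|v_j-v_j'\|$. Then*
$$u_i(V)\ge v_i(g(V'))-p_i(V')-2\Delta.$$

We split the right price for each bidder into secret shares held by her neighbors. A general DSIC auction reads all the shares. For an AMA, one lighter neighbor makes them nearly useless.

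**Theorem 3.2.** *For every graph $G$ and every $\epsilon>0$:*

- *some finite single-item $G$-Markov prior has $\mathrm{REV}/\mathrm{REV}^{\rm CA}\ge\chi-\epsilon$;*
- *some finite multi-item additive $G$-Markov prior has $\mathrm{REV}/\mathrm{REV}^{\rm OUT}\ge\chi-\epsilon$.*

For large $\chi$, the second statement needs more than one item. With one item, the opt-out family contains the lookahead auction, which is a $2$-approximation (Ronen, 2001).

### 3.2 A Matching Revenue Guarantee

The upper bound has three steps. For a prior $\mathcal H$ on a set of bidders, let $\mathrm{REV}^1(\mathcal H)$ be the supremum revenue of AMAs with unit weights, when ties are broken against the seller.

**Conditioning on bids.** An AMA has fixed parameters. Nevertheless, it can behave as though some bidders' reports selected the parameters for the others.

**Lemma 3.3.** *For every prior and every $I\subseteq[n]$,*
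$$\mathrm{REV}^{\rm AMA}\ge\mathbb E\big[\mathrm{REV}^1(\mathcal F_I\mid V_{-I})\big],$$
*where $\mathcal F_I\mid V_{-I}$ is the conditional prior of $V_I$.*

On the hard instance of Sun et al., the highest value is determined by another bid. Lemma 3.3 shows that randomized AMAs approach the full surplus there.

**Menus as reserve prices.** Suppose that each $i\in I$ has a single-bidder mechanism, truthful and IR on a set $T_i$ of full probability. On report $s_i$, it offers a lottery $\pi_i(s_i)$ over bundles at price $r_i(s_i)\ge0$. These offers may conflict.

A *rationing rule* maps $s\in\prod_iT_i$ to a feasible allocation $A(s)$ in which bidder $i$ receives a subset of a draw from $\pi_i(s_i)$. Its *loss* is
$$L(V_I)=\sum_{i\in I}\big(v_i(\pi_i(v_i))-v_i(A(V_I))\big).$$
The rationing rule need not be truthful.

**Lemma 3.4.** *For every rationing rule and every $\epsilon\in(0,1)$,*
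$$\mathrm{REV}^1(\mathcal H)\ge(1-\epsilon)\,\mathbb E_{\mathcal H}\Big[\sum_{i\in I}r_i(v_i)-\frac{L(V_I)}\epsilon\Big].$$

**Charging the loss to second prices.** Welfare can be arbitrarily larger than revenue, so it is not enough to bound the loss by a fraction of welfare. The next lemma charges the loss of all color classes together to three second-price auctions.

Given scores $z_i=z_i(v_i)\ge0$, let $z_{(2)}$ be the second largest. For $i\in I$, define
$$q_i^I=\Pr\big[z_h\ge z_i\text{ for some }h\in I\setminus\{i\}\ \big|\ v_i,V_{-I}\big].$$

**Lemma 3.5.** *Let the prior be $G$-Markov. If $\xi_i(V)\ge0$ and $\sum_i\xi_i(V)\le1$, then*
$$\sum_Iy_I\sum_{i\in I}\mathbb E[z_i\,\xi_i\,q_i^I]\le3\,\mathbb E[z_{(2)}].$$

These steps give the main theorem.

**Theorem 3.6.** *For any number of items and every bounded $G$-Markov prior on additive valuations,*
$$\mathrm{REV}\le(\sqrt\chi+\sqrt3)^2\,\mathrm{REV}^{\rm AMA}.$$

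Together with Theorem 3.2, this shows that all three families have worst-case ratio $\chi+O(\sqrt\chi)$ for additive bidders. The guarantee is $4+2\sqrt3<7.5$ for independent bidders, $5+2\sqrt6<10$ on bipartite graphs, and $7+4\sqrt3<14$ on planar graphs. The same numbers bound what correlation-aware payments can gain on these graphs.

### 3.3 Independent Values

Sun et al. show that the extra payment does not help deterministic AMAs with one item and independent bidders. They conjecture the same for several independent items.

**Proposition 3.7.** *Suppose that bidders are independent and that each bidder's support contains a pointwise least valuation. This holds for additive bidders whose $nm$ values are independent. Then $\mathrm{REV}^{\rm CA}=\mathrm{REV}^{\rm AMA}$. Equality also holds when both families use only deterministic allocations.*

## 4 Optimization of AMA

For an explicitly listed single-item prior, an optimal randomized DSIC auction can be computed in polynomial time (Dobzinski et al., 2011). Restricting the search to AMAs makes the problem intractable, because choosing the weights encodes choosing an independent set.

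**Theorem 4.1.** *For every constant $C\ge1$, it is NP-hard to approximate $\mathrm{REV}^{\rm AMA}$ within a factor of $C$. This holds for one item, with the prior given as a list of rational profiles and probabilities.*

## 5 Beyond Additive Valuations

Without additivity, the number of bidders matters even when the graph has no edges.

**Theorem 5.1.** *Let $G$ be any graph on $n$ bidders. The supremum of $\mathrm{REV}/\mathrm{REV}^{\rm AMA}$ over all numbers of items and all bounded $G$-Markov priors is:*

- *$\Theta(\chi+\log n)$ for subadditive valuations, and for all monotone valuations;*
- *between $\Omega(\chi+\sqrt{\log n})$ and $O(\chi+\sqrt{\chi\log n})$ for XOS valuations.*

*The constants are absolute. The same bounds hold with $\mathrm{REV}^{\rm CA}$ or $\mathrm{REV}^{\rm OUT}$ in the denominator.*

The XOS bounds match when $\chi=O(1)$ or $\chi=\Omega(\log n)$. We do not close the gap between these ranges. The logarithmic lower bounds use a number of items doubly exponential in a polynomial of $n$.

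## 6 Conclusion

For additive bidders, the worst-case loss of randomized affine maximizers is determined to leading order by the fractional chromatic number of the correlation graph. Arbitrarily strong correlation costs only a constant factor when the graph can be colored with few colors. Correlation-aware payments leave the leading term unchanged. The exact constant for independent additive bidders and the intermediate range for XOS bidders remain open.

## A Detailed Related Work

### A.1 Affine Maximizers and Multi-Item Revenue

Likhodedov and Sandholm (2005) prove guarantees for affine maximizers that are logarithmic in the range of values. Hartline and Roughgarden (2009) prove constant guarantees for VCG with reserves for independent single-parameter bidders, under distributional assumptions. Lemma 3.4 replaces each reserve price by a menu.

Reducing to single-bidder mechanisms follows Alaei (2011) and Yao (2015). Yao also gives each item only to its highest bidder and charges losses to second prices. Discounting a menu to stabilize its revenue is a standard device, usually attributed to Nisan (see Balcan et al., 2005). We apply it to the joint objective of an AMA.

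### A.2 Auctions with Bidder Correlations

The idea of questioning some bidders and selling to a conditionally independent set is due to Adamczyk et al. (2015). They also obtain a factor of $\Theta(n)$ for their mechanisms under unrestricted correlation. Lemma 3.3 implements the questioning inside one AMA, using the quadratic scoring rule.

Cai and Oikonomou (2021) and Livanos et al. (2024) study Markov random fields on *items*, with bounds that depend on interaction strength. Feldman (2026) finds the fractional chromatic number as the tight ratio for a different problem, namely single-item welfare when each value depends on at most one rival's signal.

Our lower bounds use additive secret sharing and equal-revenue distributions. Appendix D also uses the benchmark for which Micali and Valiant (2008) prove a logarithmic revenue guarantee, and intersecting partitions of the kind used by Nisan (2002).

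## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Fix any bid of $i$. Replacing $V_{-i}$ by $V'_{-i}$ changes every affine welfare, and hence $\Phi$, by at most $w_i\Delta$. Applying this to the bids $v_i$ and $0$ in (1) gives $u_i(V)\ge u_i(v_i,V'_{-i})-2\Delta$. By DSIC, $u_i(v_i,V'_{-i})\ge v_i(g(V'))-p_i(V')$. ∎

### B.2 Proof of Theorem 3.2

Let $e_j$ be the valuation $S\mapsto\mathbf 1[j\in S]$.

**Lemma B.1.** *Fix an AMA, distinct bidders $i,h$ with $w_h\le w_i$, an item $j$, and $\eta\le1/12$. Suppose that $V^0,\dots,V^{K-1}$ agree outside $\{i,h\}$, that $\|v_h^k-v_h^{l}\|\le\eta$, and that $\|v_i^k-2^ke_j\|\le\eta$ for all $k,l$. Then $\sum_k2^{-k}p_i(V^k)\le3$.*

*Proof.* At $V^k$, let $x_k$ be the probability that $i$ receives $j$, and let $P_k$ and $u_k$ be her payment and utility. Then $2^kx_k\ge u_k+P_k-\eta$. Lemma 3.1 gives
$$u_{k+1}\ge2^{k+1}x_k-P_k-3\eta\ge2u_k+P_k-5\eta.$$
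Put $U_k=2^{-k}u_k\in[0,1+\eta]$. For $k\le K-2$ we obtain
$$2^{-k}P_k\le2(U_{k+1}-U_k)+5\eta2^{-k}.$$
Also $2^{-(K-1)}P_{K-1}\le1+\eta-U_{K-1}$. The sum is therefore at most $U_{K-1}+1+11\eta\le3$. ∎

**The prior.** Take $a$ from (2), an integer $K\ge2$, a small $\delta>0$, and $\eta=\delta^2$. Use $m=1$ for the first statement and $m=K$ for the second.

Each edge $e$ draws a uniform key $\kappa_e\in\mathbb Z_K$, and each bidder draws a uniform item $j_i\in[m]$, all independently. The *level* of bidder $i$ is
$$k_i=\Big(j_i+\sum_{e\ni i}\kappa_e\Big)\bmod K\ \in\{0,\dots,K-1\}.$$
Given these draws, each bidder $i$ is independently *active* with probability $\delta a_i2^{-k_i}$. Her valuation is
$$v_i=\mathbf 1[i\text{ active}]\,2^{k_i}e_{j_i}+\eta_ie_1,$$
where $\eta_i\in[0,\eta]$ is an injective encoding of $(\kappa_e)_{e\ni i}$.

The fractional part of $v_i([m])$ reveals these keys. Up to a constant, the mass function is the product of the conditional probabilities of each $v_i$ given its keys and of the indicators that the two ends of each edge encode the same key. Hence the prior is $G$-Markov. Note that $\mathbb E[v_i([m])]\le\delta a_i+\eta$.

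**A good auction.** Offer nothing to $i$ unless every other bidder reports an inactive valuation from her support. In that case, read the keys at $i$ from her neighbors and offer each item $j$ at price $2^{(j+\sum_{e\ni i}\kappa_e)\bmod K}$.

Every price is at least $1$, so at most one bidder buys. A bidder's offers do not depend on her own bid. The auction is thus feasible, DSIC and IR. Breaking ties toward buying gives
$$\mathrm{REV}\ge(1-n\delta)\,\delta\chi.\tag{3}$$

**AMA payments.** Fix any AMA and any fees. Let $I$ be the set of bidders whose weight is strictly smaller than that of each neighbor. This set is independent. Each $i\in I$ pays at most her value, so her expected total payment is at most $\delta a_i+\eta$.

Now let $i\notin I$, and choose a neighbor $h$ with $w_h\le w_i$. Profiles where $i$ is inactive contribute at most $\eta$ to her expected AMA payment. Profiles where she and another bidder are both active contribute at most $n\delta^22^K$.

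For the remaining profiles, condition on $j_i$ and on all keys except $\kappa_{ih}$. The $K$ values of this key give $K$ profiles in which only $i$ is active, one for each level $k$. They satisfy the hypotheses of Lemma B.1, and the level-$k$ profile has conditional probability at most $\delta a_i2^{-k}/K$. They therefore contribute at most $3\delta a_i/K$.

**Fees.** Given $V_{-i}$, bidder $i$ is inactive with positive probability. Without opt-out, IR therefore forces her fee to be at most $\eta$.

With opt-out, we have $m=K$. Given $V_{-i}$, bidder $i$ is then active at level $k$ with probability $\delta a_i2^{-k}/K$. She accepts a fee $f>\eta$ only if she is active and $2^k\ge f/2$. Such a fee earns at most
$$f\cdot\frac{\delta a_i}K\sum_{k:\,2^k\ge f/2}2^{-k}\le\frac{4\delta a_i}K.$$

In both cases, summing over bidders and using (2) bounds the revenue by
$$\delta(1+7\chi/K)+2n\delta^2+n^22^K\delta^2.$$
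Compare this with (3), let $\delta\to0$, and then let $K\to\infty$. ∎

### B.3 Proof of Lemma 3.3

Scale all values into $[0,1]$ and put $J=[n]\setminus I$. The claim is immediate if $I$ or $J$ is empty. View $V_J$ as a vector indexed by bidders and bundles, with Euclidean norm $|\cdot|$. Fix $\delta\in(0,1)$.

**Reduction to finitely many auctions.** For a fixed menu size, the least total payment among maximizers is nonnegative. It is also lower semicontinuous in the parameters and bids, because an outcome that is not a maximizer remains so under small perturbations. By Fatou's lemma, rational parameters suffice in the definition of $\mathrm{REV}^1$.

Thus $\mathrm{REV}^1(\mathcal F_I\mid V_J)$ is a countable supremum of uniformly bounded measurable functions. Let $R$ be its expectation. By monotone convergence, there are finitely many unit-weight AMAs $M_l$ and a Borel partition $(E_l)$ such that running $M_l$ when $V_J\in E_l$ earns at least $R-\delta$, under any tie-breaking.

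Choose compact sets $C_l\subseteq E_l$ of total probability at least $1-\delta$, and discard empty ones. Choose $d>0$ so that distinct $C_l$ are at distance at least $2d$. Take a finite $d$-net inside each $C_l$.

**One AMA.** For a net point $T=(t_h)_{h\in J}$, define a lottery $Z(T)$ as follows. Draw $(h,S)$ uniformly from $J\times2^{[m]}$, and give $S$ to $h$ with probability $t_h(S)$. With $\gamma=1/(|J|2^m)$,
$$\sum_{h\in J}v_h(Z(T))=\gamma\langle V_J,T\rangle.$$

Give weight $1$ to bidders in $I$ and weight $\bar w$ to bidders in $J$. For every net point $T\in C_l$ and every outcome $k$ of $M_l$, include the allocation $(1-\delta)A_k+\delta Z(T)$ with boost $(1-\delta)\lambda_k-\bar w\delta\gamma|T|^2/2$. Its affine welfare is
$$(1-\delta)\,\mathrm{asw}^{M_l}(k;V_I)+\frac{\bar w\delta\gamma}2\big(|V_J|^2-|V_J-T|^2\big).$$

Suppose that $V_J\in C_l$. Some net point in $C_l$ has squared distance at most $d^2$ from $V_J$, while every net point outside $C_l$ has squared distance at least $4d^2$. The first term above is uniformly bounded. For large $\bar w$, every maximizer therefore has $T\in C_l$, both at $V$ and at each $(0,V_{-i})$ with $i\in I$.

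Within $C_l$, the maximizations over $T$ and $k$ separate. By (1), bidders in $I$ pay $1-\delta$ times their payments in $M_l$ under some tie-breaking. All other payments are nonnegative. The revenue is at least $(1-\delta)(R-\delta-n\delta)$. Let $\delta\to0$. ∎

### B.4 Proof of Lemma 3.4

For $s\in\prod_iT_i$ and $Q\subseteq I$, let outcome $(s,Q)$ be $A(s)$ with the bundles of bidders outside $Q$ removed. Give it boost $-(1-\epsilon)\sum_{i\in Q}r_i(s_i)$, and use unit weights.

At a profile $V_I\in\prod_iT_i$, put
$$U=\sum_{i\in I}\big(v_i(\pi_i(v_i))-r_i(v_i)\big).$$
The outcome $(V_I,I)$ has affine welfare $U+\epsilon\sum_ir_i(v_i)-L(V_I)$.

Fix $\gamma>0$. The pairs $(A(s),\sum_ir_i(s_i))$ form a bounded subset of a finite-dimensional space. So there is one finite set $\Sigma$ such that, at every $V_I$, some $(s,I)$ with $s\in\Sigma$ comes within $\gamma$ of this affine welfare. Use the menu $\{(s,Q):s\in\Sigma,\ Q\subseteq I\}$.

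Let $(s,Q)$ be any maximizer and put $r=\sum_{i\in Q}r_i(s_i)$. Its affine welfare is at most
$$\sum_{i\in Q}\big(v_i(\pi_i(s_i))-r_i(s_i)\big)+\epsilon r\le U+\epsilon r.$$
The first bound uses monotonicity of valuations. The second uses truthfulness for $i\in Q$ and IR for $i\notin Q$. Comparing with the lower bound on the maximum gives
$$r\ge\sum_ir_i(v_i)-\frac{L(V_I)+\gamma}\epsilon.$$

For $i\in Q$, the outcome $(s,Q\setminus\{i\})$ is in the menu. By (1), bidder $i$ pays at least $(1-\epsilon)r_i(s_i)$. The revenue is therefore at least $(1-\epsilon)r$. Take expectations and let $\gamma\to0$. ∎

### B.5 Proof of Lemma 3.5

For $t\ge0$, let $N_t=\{h:z_h>t\}$. For $i\in I$, let $X=|N_t\cap I\setminus\{i\}|$ and $b_i^I(t)=\Pr[X\ge1\mid V_{-I}]$. Conditional independence gives $q_i^I\le b_i^I(t)$ whenever $z_i>t$. Hence
$$z_i\xi_iq_i^I\le\int_0^\infty\Big(\xi_i\mathbf 1[|N_t|\ge2]+\mathbf 1[N_t=\{i\}]\,b_i^I(t)\Big)dt.\tag{4}$$

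Condition on $V_{-I}$. Then $X$ is a sum of independent Bernoulli variables, say with means $\beta_h$. Thus
$$\Pr[X=1]=\sum_h\beta_h\prod_{l\ne h}(1-\beta_l)\ge\Pr[X=0]\sum_h\beta_h\ge\Pr[X=0]\Pr[X\ge1].$$
Multiply by $\mathbf 1[N_t\subseteq I]\Pr[i\in N_t\mid V_{-I}]$, which depends only on $V_{-I}$, and average. This yields
$$\mathbb E\big[\mathbf 1[N_t=\{i\}]\,b_i^I(t)\big]\le\Pr[i\in N_t,\ |N_t|=2].$$

Now take expectations in (4) and sum with weights $y_I$. Since $\sum_{I\ni i}y_I=1$ and $\sum_i\xi_i\le1$, the total is at most
$$\int_0^\infty\big(\Pr[|N_t|\ge2]+2\Pr[|N_t|=2]\big)dt\le3\,\mathbb E[z_{(2)}].\qquad∎$$

### B.6 Proof of Theorem 3.6

Fix a DSIC and IR mechanism $(g,p)$, an independent set $I$, and $V_{-I}$. For $i\in I$, let $\pi_i(s_i)$ and $r_i(s_i)$ be her bundle distribution and expected payment when she bids $s_i$ and the rest of $I$ is drawn from the conditional prior.

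The distribution of those rivals does not depend on $v_i$. So $(\pi_i,r_i)$ is truthful, and it is IR almost surely.

Choose any rationing rules for these mechanisms, and write $L_I$ for the loss. Lemmas 3.3 and 3.4 give
$$\mathbb E\sum_{i\in I}p_i\le\frac{\mathrm{REV}^{\rm AMA}}{1-\epsilon}+\frac{\mathbb E L_I}\epsilon.$$
Multiplying by $y_I$ and summing, we get
$$\mathbb E\sum_ip_i\le\frac\chi{1-\epsilon}\mathrm{REV}^{\rm AMA}+\frac1\epsilon\sum_Iy_I\,\mathbb EL_I.\tag{5}$$
This inequality holds for all monotone valuations.

For additive bidders, ration as follows. Bidder $i$ keeps item $j$ from her draw only if she has the highest value for $j$ in $I$, with ties broken by index.

Let $g_{ij}(V)$ and $\pi_{ij}(v_i)$ be the probabilities that $i$ receives $j$ under $g$ and $\pi_i$. Let $q^I_{ij}$ denote $q_i^I$ for the scores $z_h=v_{hj}$. Then
$$\mathbb EL_I\le\sum_j\sum_{i\in I}\mathbb E[v_{ij}\,\pi_{ij}(v_i)\,q^I_{ij}]=\sum_j\sum_{i\in I}\mathbb E[v_{ij}\,g_{ij}(V)\,q^I_{ij}].$$
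The equality holds because $\pi_{ij}(v_i)=\mathbb E[g_{ij}\mid v_i,V_{-I}]$, and $v_{ij}q^I_{ij}$ depends only on $(v_i,V_{-I})$.

Apply Lemma 3.5 to each item with $\xi_i=g_{ij}$. It bounds $\sum_Iy_I\mathbb EL_I$ by three times the expected sum of second-highest item values. That sum is the revenue of VCG, which is an AMA. Hence
$$\mathrm{REV}\le\Big(\frac\chi{1-\epsilon}+\frac3\epsilon\Big)\mathrm{REV}^{\rm AMA}.$$
Take $\epsilon=\sqrt3/(\sqrt\chi+\sqrt3)$. ∎

### B.7 Proof of Proposition 3.7

Let $\ell_i$ be the least valuation of bidder $i$, and fix an IR CA-AMA. For each outcome $k$ and each $Q\subseteq[n]$, create an outcome that removes the bundles of $Q$ from $A_k$ and has boost $\lambda_k+\sum_{i\in Q}w_i\ell_i(A_k)$. Keep the weights, and let $\Phi'$ be the new maximum affine welfare.

On the support we have $v_i\ge\ell_i$. The original outcome therefore remains optimal, and we select it. Moreover,
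$$\Phi'(V)=\Phi(V),\qquad \Phi'(0,V_{-i})=\Phi(\ell_i,V_{-i}).$$
By (1), bidder $i$'s AMA payment rises by $u_i(\ell_i,V_{-i})$. By independence, $(\ell_i,V_{-i})$ is in the support, so IR gives $p_i^{\rm Cor}(V_{-i})\le u_i(\ell_i,V_{-i})$. The new AMA thus earns at least as much as the CA-AMA. The construction preserves determinism. ∎

## C Omitted Proofs in Section 4

**Proof of Theorem 4.1.** For every constant $C'$, there is a $d$ such that approximating the independence number $\alpha(G)$ within $C'$ is NP-hard on graphs of maximum degree $d$ (Alon et al., 1995). Given such a graph, put $K=3(d+1)$ and $\eta=1/(12n)$.

For each bidder $i$ and each assignment of keys $\kappa_h\in\{0,\dots,K-1\}$ to her neighbors, create a profile *owned by $i$*. In it:

- bidder $i$ has value $2^k$, where $k=\sum_h\kappa_h\bmod K$;
- each neighbor $h$ has value $\eta\kappa_h/K$;
- everyone else has value $0$.

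Give this profile mass $2^{-k}K^{-\deg(i)}$. There are at most $nK^d$ profiles, with total mass $Z\le n$. Dividing by $Z$ gives the prior. We compute with the unnormalized masses, under which each bidder's total value on her own profiles is $1$.

Fix an AMA. The bidders strictly lighter than all their neighbors form an independent set, and each pays at most $1$ on her own profiles. Any other bidder $i$ has a neighbor $h$ with $w_h\le w_i$. Group her profiles by the keys other than $\kappa_h$. Lemma B.1 shows that she pays at most $3/K$ on them. Non-owners together pay at most $\eta$ at each profile. Since $\alpha(G)\ge n/(d+1)$,
$$Z\cdot\mathrm{REV}^{\rm AMA}\le\alpha(G)+3n/K+n\eta\le3\alpha(G).$$

Conversely, let $I$ be a maximum independent set. Given $V_{-I}$, decode a level $k_i$ for each $i\in I$ from her neighbors' values, using $0$ if decoding fails. Consider the unit-weight AMA that either keeps the item with boost $0$ or gives it to some $i\in I$ with boost $-2^{k_i-1}$.

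On a profile owned by $i\in I$, the other members of $I$ have value $0$. So $i$ wins and pays half her value. Lemma 3.3 gives $Z\cdot\mathrm{REV}^{\rm AMA}\ge\alpha(G)/2$. A $C$-approximation of AMA revenue therefore yields a $6C$-approximation of $\alpha(G)$. ∎

## D Omitted Proofs in Section 5

### D.1 Upper Bounds in Theorem 5.1

Use the scores $z_i=v_i([m])$, and rank bidders by score with ties broken by index. Let $i^*$ be the top bidder. Write $\mathrm{SW}(I)$ for the optimal welfare of $I$, and put $\mathrm{SW}^-=\mathrm{SW}([n]\setminus\{i^*\})$. The second-price auction for the grand bundle gives $\mathbb Ez_{(2)}\le\mathrm{REV}^{\rm AMA}$.

**Lemma D.1.** *For every prior, $\mathbb E\,\mathrm{SW}^-\le(16\ln n+3)\,\mathrm{REV}^{\rm AMA}$.*

*Proof.* For $I\subseteq[n]$ and $r\ge0$, take the unit-weight AMA over all deterministic allocations to $I$, with boost $-r$ per nonempty bundle. Let $\Phi_r$ be its maximum affine welfare, and let $\nu(r)$ be the least number of winners in a maximizer. Each winner pays at least $r$.

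The function $\Phi_r$ is continuous and piecewise linear in $r$, with derivative $-\nu(r)$ almost everywhere. For $R\ge0$, either $\Phi_R=0$ or $\nu\ge1$ on $[0,R]$. In both cases,
$$\int_0^R\nu(r)\,dr\ge\min\{\mathrm{SW}(I),R\}.\tag{6}$$

Choose $I$ uniformly at random, and let $\beta$ be the largest score outside $I$, or $0$ if there is none. For each $\theta>0$, Lemma 3.3 gives $\mathrm{REV}^{\rm AMA}\ge\mathbb E[\theta\beta\,\nu(\theta\beta)]$. Integrating against $d\theta/\theta$ on $[1/n,n]$ yields
$$2\ln n\cdot\mathrm{REV}^{\rm AMA}\ge\mathbb E\int_{\beta/n}^{n\beta}\nu(r)\,dr.$$

Fix $V$ and an allocation attaining $\mathrm{SW}^-$, in which bidder $i$ has value $x_i\le z_{(2)}$. With probability $1/4$, the set $I$ contains the top bidder and excludes the second. Then $\beta=z_{(2)}$. By (6) and $\nu\le n$, the integral is at least $\sum_{i\in I}x_i-z_{(2)}$, whose conditional mean is at least $(\mathrm{SW}^--3z_{(2)})/2$.

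The integral is always nonnegative. Hence $16\ln n\cdot\mathrm{REV}^{\rm AMA}\ge\mathbb E[\mathrm{SW}^--3z_{(2)}]$. ∎

Fix a DSIC and IR mechanism $(g,p)$, and define
$$\Lambda=\sum_Iy_I\sum_{i\in I}\mathbb E[v_i(g(V))\,q_i^I].$$
The terms with $i\ne i^*$ total at most $\mathbb E\,\mathrm{SW}^-$. Lemma 3.5 with $\xi_i=\mathbf 1[i=i^*]$ bounds the rest by $3\,\mathbb Ez_{(2)}$. Therefore
$$\Lambda\le(16\ln n+6)\,\mathrm{REV}^{\rm AMA}.$$

**Monotone valuations.** Ration by serving only the top bidder in $I$. Then $\sum_Iy_I\mathbb EL_I\le\Lambda$. Inequality (5) with $\epsilon=1/2$ gives the factor $O(\chi+\log n)$.

**XOS valuations.** Apply (5) to the mechanism that runs $(g,p)$ with probability $\alpha\in(0,1]$ and otherwise does nothing. Ration by drawing the bundles independently and giving each item to the highest-ranked bidder who drew it.

Condition on $V_{-I}$, on $v_i$, and on $i$'s draw $S$. Let $\mu$ be the expected number of rivals in $I$ with score at least $z_i$. The probability that a fixed item is drawn by a higher-ranked rival is at most $\alpha\mu$. By feasibility of $g$, it is also at most $\alpha$. Conditional independence gives $q_i^I\ge1-e^{-\mu}\ge\frac12\min\{1,\mu\}$. So each item is lost with probability at most $2\alpha q_i^I$.

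Choose an additive valuation below $v_i$ that equals it on $S$. It shows that $i$'s expected loss is at most $2\alpha q_i^Iv_i(S)$. Her own draw carries another factor of $\alpha$, so $\sum_Iy_I\mathbb EL_I\le2\alpha^2\Lambda$. Inequality (5) with $\epsilon=1/2$ now gives
$$\mathrm{REV}\le\Big(\frac{2\chi}\alpha+4\alpha(16\ln n+6)\Big)\mathrm{REV}^{\rm AMA}.$$
Take $\alpha=\min\{1,\sqrt{\chi/\ln n}\}$. ∎

### D.2 Lower Bounds in Theorem 5.1

Theorem 3.2 supplies the term $\chi$. It remains to prove the logarithmic bounds against $\mathrm{REV}^{\rm OUT}$ for $n\ge4$ independent bidders.

Put $K=\lfloor\log_2n\rfloor$. One construction covers both classes.

| Class | $c$ | $b$ | $\phi(x)$ |
|---|---|---|---|
| XOS | $\lceil\sqrt K\rceil$ | $1-1/(2c)$ | $x$ |
| Subadditive | $K$ | $1/2$ | $\mathbf 1[x=1]$ |

In both rows, $c\ge2$, and $\phi(x)>b$ implies $x>1-1/(2c)$. Set $\zeta=1/(2Kn^22^K)$, choose an integer $D$ with $(1-\zeta)^{\zeta D}\le\zeta$, and set $H=2n^2D$.

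**Items.** For each level $k\in\{0,\dots,K-1\}$, partition the bidders into *cells* of size at most $2^k$. Group these into *blocks* of at most $c$ cells, using at most $n/(c2^k)+1$ blocks. Number the cells of each block with distinct elements of $[c]$. Cells and blocks of different levels are distinct objects.

A *board* is a tuple $\tau=(\tau_1,\dots,\tau_n)$ of strings in $[H]^D$. Each block has one item for every function $\omega$ from boards to $[c]$. For a cell $C$, let $B(C,\tau)$ be the set of items in its block for which $\omega(\tau)$ is the number of $C$. Add one spare item per bidder.

Define
$$\phi_S(C,\tau)=\phi\left(\frac{|S\cap B(C,\tau)|}{|B(C,\tau)|}\right).$$
A bidder with bundle $S$ *holds* $(C,\tau)$ if $\phi_S(C,\tau)>b$. We use the following property.

$(*)$ If two bidders hold $(C,\tau)$ and $(C',\tau')$ in the same block, then $\tau=\tau'$ and $C\ne C'$.

Otherwise the equally large sets $B(C,\tau)$ and $B(C',\tau')$ would share at least a $1/c$ fraction of their items. This is impossible, since the bidders' bundles are disjoint and each misses less than a $1/(2c)$ fraction of her set.

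**Valuations.** Bidder $i$ draws a level $k_i$, a key $t_i$, and a password $\sigma_{ih}$ for each $h\ne i$. Level $k$ has probability $\mu_k=2^{-k-1}$ for $k<K$, and level $K$ has probability $\mu_K=2^{-K}$. Keys and passwords are uniform in $[H]^D$. All draws are independent.

For a cell $C\ni i$, say that $\tau$ has a *password match* if $\tau_h(d)=\sigma_{ih}(d)$ for some $h\notin C$ and $d\in[D]$. Let $\operatorname{agr}$ denote the fraction of coordinates on which two strings agree. Define
$$\theta_i(C,\tau)=\begin{cases}1&\text{if there is a password match,}\\ \operatorname{agr}(\tau_i,t_i)&\text{otherwise, if $C$ has level $k_i$,}\\0&\text{otherwise,}\end{cases}$$
$$v_i(S)=2^{k_i}\max\Big\{b\,\mathbf 1[S\ne\emptyset],\ \max_{C\ni i,\ \tau}\theta_i(C,\tau)\,\phi_S(C,\tau)\Big\}.$$
In the first row of the table, this is a maximum of additive valuations. In the second, it is monotone and its values on nonempty sets differ by a factor of at most two, so it is subadditive.

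**A good auction.** Suppose first that bidders report their draws. Let $t$ be the board of reported keys. Say that $i$ *wants* $C\ni i$ if $\theta_i(C,t)=1$. This depends only on her own draws and on keys outside $C$.

Offer $i$ one option from the following menu:

- her spare item for free;
- $B(C,(s,t_{-i}))$ at price $(1-b)2^l$, for any $s\in[H]^D$ and any level-$l$ cell $C\ni i$ that no other member of $C$ wants.

The menu does not depend on her report. Since $\phi(1/c)\le b$, her value for $B(C,\tau)$ is $2^{k_i}\max\{b,\theta_i(C,\tau)\}$. An unwanted cell is therefore worse than the spare item, and $s=t_i$ is optimal for a wanted cell. Break ties toward buying with $s=t_i$. Then all bundles sold use the board $t$, and each cell sells at most one. The allocation is feasible.

With probability at least $1-n^2D/H=1/2$, the board $t$ has no password match for anyone. Independently, a bidder of level $k<K$ is the only level-$k$ member of her level-$k$ cell with probability at least $1/2$. When both events occur, she pays $(1-b)2^k$.

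To run the auction on valuations, select in advance, for each bidder and each valuation in her support, draws from their conditional distribution given that valuation. Some fixed selection earns at least the same expected revenue. A report outside the support makes every other bidder receive and pay nothing. The resulting auction is feasible, DSIC and IR, so
$$\mathrm{REV}\ge(1-b)\,nK/8.\tag{7}$$

**Bounding an AMA.** Fix an AMA and order the bidders by weight, breaking ties by index. In a realized allocation, call a bidder $h$ of level $k<K$ *served* if she holds $(C,\tau)$ for her level-$k$ cell $C$ and some $\tau$ with $\operatorname{agr}(\tau_h,t_h)\ge\zeta$. Call her *last* if she is the lightest served level-$k$ bidder in that block.

Let $\psi_{ik}=\Pr[i\text{ is last}\mid k_i=k]$. Each block has at most one last bidder, so
$$\sum_i\psi_{ik}\le\frac1{\mu_k}\Big(\frac n{c2^k}+1\Big)=\frac{2n}c+2^{k+1}.\tag{8}$$

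Fix $i$ and $k<K$. Draw a profile $V'$ conditional on $k_i=k$, and draw bundles $(S_h)_h$ from $g(V')$. Independently, let $R\subseteq[D]$ contain each coordinate with probability $\zeta$. Form $V$ by raising $i$'s level to $k+1$ and swapping $t_h(d)$ with $\sigma_{ih}(d)$, for every lighter $h$ and every $d\in R$.

The swapped coordinates are independent and uniform. So $V$ has the prior distribution conditional on $k_i=k+1$. Heavier bidders are unchanged, and each lighter bidder's valuation moves by at most $2^K|R|/D$. Hence Lemma 3.1 applies, with $\mathbb E\Delta\le n2^K\zeta$.

We claim that, conditional on the original draws and the bundles,
$$\mathbb E_R\big[2^{-k}v_i'(S_i)-2^{-k-1}v_i(S_i)\big]\le\zeta+(1-b)\mathbf 1[i\text{ is last}].\tag{9}$$
If $2^{-k}v'_i(S_i)\le b$, the difference is nonpositive. Otherwise her original value is attained at a pair $(C,\tau)$ that she holds. The difference is always at most $1-b$, and there are four cases.

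1. The pair has a password match. The match survives unless its coordinate lies in $R$, which has probability $\zeta$.
2. There is no match, and $i$ is not served. Then $C$ has level $k$ and $2^{-k}v_i'(S_i)<\zeta$.
3. There is no match, and $i$ is served but not last. By $(*)$, a lighter served bidder $h\notin C$ holds the same board $\tau$. Her original key agrees with $\tau_h$ in at least $\zeta D$ coordinates. If $R$ contains one of them, the swap gives $i$ a password match and the difference is nonpositive. This fails with probability at most $(1-\zeta)^{\zeta D}\le\zeta$.
4. Bidder $i$ is last. The bound $1-b$ applies.

This proves (9).

Put $P_k=\mathbb E[p_i\mid k_i=k]$ and $U_k=2^{-k}\mathbb E[u_i\mid k_i=k]$. Then $\mathbb E[2^{-k}v'_i(S_i)]=U_k+2^{-k}P_k$. Take expectations in Lemma 3.1, divide by $2^{k+1}$, and use (9):
$$U_{k+1}\ge U_k+\mu_kP_k-(1-b)\psi_{ik}-2n2^K\zeta.$$
Also $U_0\ge0$ and $\mu_KP_K\le1-U_K$. Summing over levels and bidders and using (8), the expected AMA payments total at most
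$$n+1+(1-b)\Big(\frac{2nK}c+2n\Big)\le3n+1$$
in both rows of the table.

Finally, bidder $i$'s fee is independent of her level. A fee $f$ earns at most $f\Pr[2^{k_i}\ge f]\le1$. Thus $\mathrm{REV}^{\rm OUT}\le4n+1\le5n$. With (7),
$$\frac{\mathrm{REV}}{\mathrm{REV}^{\rm OUT}}\ge\frac{(1-b)K}{40}.$$
This is $\Omega(\sqrt{\log n})$ for XOS valuations and $\Omega(\log n)$ for subadditive valuations. ∎
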